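\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Thresholds for Far, Disjoint and Partition\\ Nash Equilibria in Bi-matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapron and Samieefar studied approximate Nash equilibria in which the players must keep away from each other's strategies. They proved that several such existence problems are NP-complete when the additive error is inverse polynomial. We determine the error at which this hardness ends. Consider bi-matrix games with payoffs in $[0,1]$, and fix rationals $\epsilon\ge0$ and $0<\delta\le1$. Deciding whether some $\epsilon$-Nash equilibrium has its two strategies at total variation distance at least $\delta$ is NP-complete if $\epsilon<\delta/(1+\delta)$, and is in P if $\epsilon>\delta/(1+\delta)$. Every game with at least two strategies has such an equilibrium if and only if $\epsilon\ge\delta$. For equilibria whose supports are disjoint, or partition the strategy set, the complexity threshold is $1/2$. These results answer the questions of Kapron and Samieefar on totality and on exact partition Nash. The threshold $\delta/(1+\delta)$ also governs the existence of two $\epsilon$-Nash equilibria at distance at least $\delta$. Only for this last problem do we settle the case in which $\epsilon$ equals the threshold.
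\end{abstract}

\section{Introduction}

Every finite game has a mixed equilibrium \cite{Nash}, and finding one is PPAD-complete even for two players \cite{DGP,CDT}. Existence is usually lost once the equilibrium must satisfy a further requirement. The resulting decision problems are often NP-complete \cite{GZ,CS}.

A standard response to intractability is to let each player fall short of a best response by an additive error $\epsilon$. For a constrained problem this raises two questions. How large must $\epsilon$ be before a solution always exists? How large must it be before existence can be decided efficiently? We answer both for the constraint that the players' strategies be statistically far apart, and the two answers are different.

\subsection{Equilibrium With Strategic Constraints}

Kapron and Samieefar \cite{KS} consider players who share a strategy set and wish to avoid overlap, for instance because strategies represent resources. In a \emph{disjoint} equilibrium no pure strategy is used by both players. In a \emph{partition} equilibrium each pure strategy is used by exactly one player. In a \emph{$\delta$-far} equilibrium the two mixed strategies have total variation distance at least $\delta$.

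The main theorem of \cite{KS} states that these three existence problems are NP-complete for an inverse-polynomial error. It states the same for the existence of two equilibria that are far from each other. The same paper shows that an error of $4\delta$ guarantees a $\delta$-far equilibrium for a suitable $\delta$. It leaves open the error at which far Nash becomes total, and it asks for a direct hardness proof for exact partition Nash.

\subsection{Main Results}

All games have two players, a common set of at least two strategies, and payoffs in $[0,1]$. For fixed rational $\epsilon\in[0,1]$ and $\delta\in(0,1]$, Theorem~\ref{thm:main} gives the following classification.

\begin{center}
\begin{tabular}{lcc}
\toprule
Problem & NP-complete & In P\\
\midrule
$\delta$-far $\epsilon$-Nash & $0\le\epsilon<\delta/(1+\delta)$ & $\epsilon>\delta/(1+\delta)$\\
Disjoint $\epsilon$-Nash & $0\le\epsilon<1/2$ & $\epsilon>1/2$\\
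Partition $\epsilon$-Nash & $0\le\epsilon<1/2$ & $\epsilon>1/2$\\
Two $\epsilon$-Nash equilibria at distance $\ge\delta$ & $0\le\epsilon<\delta/(1+\delta)$ & $\epsilon\ge\delta/(1+\delta)$\\
\bottomrule
\end{tabular}
\end{center}

The inverse-polynomial errors of \cite{KS} are thus replaced by constants that cannot be increased unless $\mathrm{P}=\mathrm{NP}$. In the first three rows we do not determine the complexity when $\epsilon$ equals the threshold.

Theorem~\ref{thm:total} shows that far Nash is total exactly when $\epsilon\ge\delta$. So in the range $\delta/(1+\delta)<\epsilon<\delta$ a solution can fail to exist, but its existence can be decided in polynomial time. This is true even for very small fixed $\delta$.

The main ingredient is an existence theorem (Proposition~\ref{prop:wide}). Suppose a game has just one mixed strategy with many pure best responses. Then it has a $\delta/(1+\delta)$-Nash equilibrium whose strategies are at distance almost $\delta$. The number of best responses needed does not depend on the size of the game.

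\subsection{Related Work}

NP-completeness of exact equilibria with additional properties goes back to Gilboa and Zemel \cite{GZ}. Conitzer and Sandholm \cite{CS} gave a reduction from satisfiability that covers many such properties. Schoenebeck and Vadhan \cite{SV} adapted it to inverse-polynomial error, and \cite{KS} builds on both. Anagnostides, Panageas, Sandholm and Yan \cite{APSY} prove NP-hardness for two distant symmetric equilibria, also at inverse-polynomial error. NP-hardness at constant error is known for constrained equilibria of polymatrix games, which have many players \cite{DFSpoly}.

For two players and constant error, the sampling method of Lipton, Markakis and Mehta \cite{LMM} solves relaxed versions of constrained problems in quasi-polynomial time \cite{DFS,DFMS}. Lower bounds in this regime have accordingly been based on the hidden clique problem \cite{HK,ABC} or on the exponential time hypothesis \cite{BKW,DFS}. Two of these works are closest to ours. Austrin, Braverman and Chlamt\'a\v{c} \cite{ABC} prove hidden-clique hardness for finding a second equilibrium. They also identify $1/2$ as the threshold for finding an equilibrium of near-optimal value. Deligkas, Fearnley and Savani \cite{DFS} prove quasi-polynomial lower bounds for $\epsilon<1/8$ for a list of problems that includes two distant equilibria. Our NP-hardness results are consistent with sampling: sampling increases the error, whereas we decide existence at exactly the prescribed error.

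We borrow several ideas. Literal strategies, clause strategies and a default strategy $f$ come from \cite{CS}, and the duplication of strategies to separate supports comes from \cite{KS}. Mixing in a best response to balance two regrets is the idea of Daskalakis, Mehta and Papadimitriou \cite{DMP}. Following the equilibria of a family of games by Browder's theorem \cite{Browder} is a standard homotopy technique \cite{HP}.

\section{Preliminaries}

\subsection{Game Theory Definitions}

A \emph{bi-matrix game} $\G=(R,C)$ has strategy set $S=[n]$ with $n\ge2$, and payoff matrices $R,C\in[0,1]^{n\times n}$. It is \emph{symmetric} if $C=R^T$. We write $\Delta$ for the simplex of mixed strategies, $e_i$ for the pure strategy $i$, and $x(A)=\sum_{i\in A}x_i$. Inequalities between vectors are coordinatewise. The \emph{distance} between $x,y\in\Delta$ is
\[
d(x,y)=\tfrac12\|x-y\|_1=\max_{A\subseteq S}\bigl(y(A)-x(A)\bigr)=1-\sum_i\min\{x_i,y_i\}.
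\]

\begin{definition}
The \emph{regrets} of a profile $(x,y)$ are
\[
r_1(x,y)=\max_i(Ry)_i-x^TRy,\qquad r_2(x,y)=\max_j(x^TC)_j-x^TCy.
\]
The profile is an \emph{$\epsilon$-Nash equilibrium} if both are at most $\epsilon$. The sets of pure strategies attaining the two maxima are $\BR_1(y)$ and $\BR_2(x)$. A mixed strategy supported on such a set is a \emph{best response}.
\end{definition}

\begin{definition}
The \emph{width} of $\G$ is the largest size of $\BR_1(z)$ or $\BR_2(z)$ over all $z\in\Delta$.
\end{definition}

Regrets lie in $[0,1]$. Each regret is affine in the player's own strategy and convex in the opponent's. Exchanging the players preserves the width and all the problems we study, so each lemma also holds with the roles reversed. The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:regret}
\begin{enumerate}[(i)]
\item If $q$ is a best response to $x$, $t\in[0,1]$ and $y^+=(1-t)y+tq$, then
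\[r_1(x,y^+)\le(1-t)r_1(x,y)+t,\qquad r_2(x,y^+)=(1-t)r_2(x,y).\]
\item Each regret changes by at most $2d(x,x')+2d(y,y')$ between $(x,y)$ and $(x',y')$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repair}
\begin{enumerate}[(i)]
\item Let $\delta\le1$ and $\theta\ge0$. If $d(x,y)\ge\delta-\theta$, there is a profile $(x',y')$ with $d(x',y')\ge\delta$ whose regrets exceed those of $(x,y)$ by at most $2\theta$.
\item If some profile has disjoint supports and both regrets strictly below $\epsilon$, then some $\epsilon$-Nash equilibrium has supports that partition $S$.
\end{enumerate}
\end{lemma}

We use the following parametric form of Brouwer's theorem.

\begin{theorem}[Browder \cite{Browder}; see also \cite{SS}]\label{thm:browder}
Let $I$ be a compact interval, $Z\subset\R^N$ a nonempty compact convex set, and $F:I\times Z\to Z$ continuous. Then $\{(t,z):F(t,z)=z\}$ has a connected subset whose projection to $I$ is all of $I$.
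\end{theorem}

\subsection{Computational Complexity Definitions}

Input payoffs are rational and written in binary. An existence problem is \emph{total} if every game has a solution. Finding an exact equilibrium of a bi-matrix game is in PPAD \cite{Pap,CDT}. Equilibrium probabilities may be arbitrary real numbers, so we need the following standard algorithms.

\begin{theorem}[see \cite{BPR}]\label{thm:real}
Fix bounds on the number of real variables and on the degree. For polynomials with rational coefficients, polynomial time suffices to decide a first-order sentence over $\R$, to eliminate the quantifiers from a formula, and to list all sign vectors attained by a given family of polynomials.
\end{theorem}

\section{Equilibria with Strategic Constraints}

\subsection{Problem Definitions}

\begin{definition}
Each of the following problems takes a game as input and asks whether the stated object exists.
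\begin{itemize}
\item \emph{$(\delta,\epsilon)$-far Nash}: an $\epsilon$-Nash equilibrium $(x,y)$ with $d(x,y)\ge\delta$.
\item \emph{$\epsilon$-disjoint Nash}: an $\epsilon$-Nash equilibrium with $\Supp(x)\cap\Supp(y)=\emptyset$.
\item \emph{$\epsilon$-partition Nash}: an $\epsilon$-Nash equilibrium whose two supports partition $S$.
\item \emph{$(\delta,\epsilon)$-second Nash}: two $\epsilon$-Nash equilibria $(x,y)$ and $(x',y')$ with
\[\max\{d(x,x'),d(y,y')\}\ge\delta.\]
\end{itemize}
\end{definition}

The first three definitions are those of \cite{KS}. The fourth fixes a metric on profiles for their two-equilibria problem. Note that $\epsilon$-disjoint Nash is the same as $(1,\epsilon)$-far Nash. Throughout the paper we write
\[
s=\frac{\delta}{1+\delta},\qquad\text{so that}\qquad \delta(1-s)=s=1-\frac{s}{\delta}.
\]

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Fix rationals $\delta\in(0,1]$ and $\epsilon\in[0,1]$. For bi-matrix games with payoffs in $[0,1]$:
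\begin{enumerate}[(a)]
\item $(\delta,\epsilon)$-far Nash is NP-complete if $\epsilon<s$, and is in P if $\epsilon>s$.
\item $\epsilon$-disjoint Nash is NP-complete if $\epsilon<1/2$, and is in P if $\epsilon>1/2$.
\item $\epsilon$-partition Nash is NP-complete if $\epsilon<1/2$, and is in P if $\epsilon>1/2$.
\item $(\delta,\epsilon)$-second Nash is NP-complete if $\epsilon<s$, and is in P if $\epsilon\ge s$.
\end{enumerate}
The hardness statements include $\epsilon=0$. Except for (c) with $\epsilon=0$, they hold for symmetric games.
\end{theorem}

\begin{theorem}\label{thm:total}
Let $n\ge2$, $\delta\in(0,1]$ and $\epsilon\in[0,1]$. Every $n\times n$ game with payoffs in $[0,1]$ has a $(\delta,\epsilon)$-far Nash equilibrium if and only if $\epsilon\ge\delta$. For rational $\delta\le\epsilon$, finding one is in PPAD.
\end{theorem}

\begin{remark}
The main theorem of \cite{KS} has a fifth item, in which all positive probabilities must exceed a parameter $\theta$. We do not strengthen that item. For fixed $\theta>0$ it has no hard range, since the supports have size below $1/\theta$ and Theorem~\ref{thm:real} applies.
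\end{remark}

\subsection{Technical Overview}

For hardness, we give both players a default strategy $f$ that earns exactly $\epsilon$ more than the intended solution. This uses up the whole error allowance, so even a tiny penalty for an inconsistent assignment is fatal. The difficulty is to exclude profiles far from the intended one. A weighted sum of the two regrets against $f$ does this when $\epsilon<s$.

The algorithms split games by width. If the width is bounded, few deviations can be tight at once, and a far equilibrium can be replaced by one with bounded supports. Partition equilibria need all $n$ strategies, but a bounded part of such an equilibrium determines a Horn formula that describes how to assign the rest.

If the width is large, we prove that the answer is always yes. Suppose $q$ is spread over many best responses to $x^\circ$. Force the row player to put weight $s$ on $x^\circ$, force the column player to put weight $\delta$ on $q$, and let the remaining weight be in equilibrium. Both regrets are then at most $s$. However, the row player may imitate $q$, so the strategies need not be far. We therefore deform this forced game into the original one. A connectedness argument finds a point of the deformation at which the row strategy can be taken to have small support and also many best responses. From that point we build the far equilibrium explicitly.

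\section{Proofs of Main Theorems}

\subsection{Hardness Below the Threshold and Theorem \ref{thm:main}}\label{sec:hard}

Membership in NP is proved in Appendix~\ref{app:np}. For hardness, let $\phi$ be a 3CNF formula with $m$ variables and literal set $L$. Let $\Cl$ consist of the clauses of $\phi$ together with the clause $\{v,\neg v\}$ for each variable $v$. We regard clauses as subsets of $L$. Given $0\le\epsilon<s$, set
\[
\lambda=\frac{\epsilon}{1-\epsilon}<\delta,\qquad 0<\mu\le\frac{\delta-\lambda}{8},\qquad \zeta=\frac1{20m^2},\qquad \xi=\mu^2\zeta,
\]
where $\mu$ is any rational in the stated range. In particular $\epsilon<1/2$, $\lambda<1$ and $\mu\le1/8$.

The symmetric game $\G_0(\phi,\epsilon,\mu)$ has strategy set $S_0=L\cup\Cl\cup\{f\}$. The payoff $u(i,j)$ for playing $i$ against $j$ is defined below, where $[\cdot]$ denotes an indicator.
\begin{enumerate}
\item $u(f,j)=\frac34$ for $j\in L$.
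\item $u(\ell,j)=\frac34-\epsilon-\mu[\ell=\neg j]$ for $\ell,j\in L$.
\item $u(c,j)=\frac34+\mu\bigl(\frac1m-[j\in c]\bigr)$ for $c\in\Cl$ and $j\in L$.
\item $u(f,j)=1$ and $u(i,j)=0$ for $i\ne f$ and $j\notin L$.
\end{enumerate}
All payoffs lie in $[0,1]$, and $(f,f)$ is an exact equilibrium.

\begin{proposition}\label{prop:hard}
If $z$ is uniform on the true literals of a satisfying assignment of $\phi$, then $(z,z)$ is an $\epsilon$-Nash equilibrium of $\G_0(\phi,\epsilon,\mu)$. If $\phi$ is unsatisfiable, then every $(\epsilon+\xi)$-Nash equilibrium $(x,y)$ has $x_f>1-\delta$ and $y_f>1-\delta$.
\end{proposition}

\subsubsection{Essential Lemmas for Proposition \ref{prop:hard}}

In the next two lemmas, $(x,y)$ is an $(\epsilon+\xi)$-Nash equilibrium with $y_f\le1-\delta$. Put
\[
a=1-x(L),\qquad b=1-y(L),\qquad \kappa=\sum_{\ell\in L}x_\ell\,y_{\neg\ell}.
\]
Reading off the gain from a deviation to $f$ gives
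\begin{align}
u(f,y)-u(x,y)&\ge(1-x_f)b+\epsilon(1-a)(1-b)+\mu\kappa-\mu a,\label{eq:f1}\\
u(f,x)-u(y,x)&\ge(1-y_f)a+\epsilon(1-a)(1-b)+\mu\kappa-\mu b.\label{eq:f2}
\end{align}
In each line, the first term comes from rule 4, the next two from rule 2, and the last from rule 3.

\begin{lemma}\label{lem:literals}
We have $a+b\le4\mu\zeta$ and $\kappa\le\zeta$.
\end{lemma}

\begin{proof}
The left sides of \eqref{eq:f1} and \eqref{eq:f2} are at most $\epsilon+\xi$. Using $1-x_f\ge1-a$ and $1-y_f\ge\delta$, we obtain
\begin{align}
(1-\epsilon)(1-a)b&\le(\epsilon+\mu)a+\xi,\label{eq:I}\\
(\delta-\epsilon)a+\mu\kappa&\le\epsilon(1-a)b+\mu b+\xi.\label{eq:II}
\end{align}
Add $\lambda$ times \eqref{eq:I} to \eqref{eq:II}. Since $\lambda(1-\epsilon)=\epsilon$ and $\epsilon+\lambda\epsilon=\lambda$, the result is
\[
(\delta-\lambda)a+\mu\kappa\le\lambda\mu a+\mu b+(1+\lambda)\xi .
\]
Now divide by $\mu$, and use $\delta-\lambda\ge8\mu$ and $\lambda<1$:
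\begin{equation}\label{eq:III}
7a+\kappa\le b+2\mu\zeta .
\end{equation}
In particular $a\le1/2$. Then \eqref{eq:I} gives $b/4\le\frac58a+\xi$, and hence $b\le3a+\mu\zeta$. Substituting into \eqref{eq:III} gives $4a+\kappa\le3\mu\zeta$. Therefore $\kappa\le\zeta$ and $a+b\le4a+\mu\zeta\le4\mu\zeta$.
\end{proof}

\begin{lemma}\label{lem:clauses}
For every $c\in\Cl$, both $\sum_{\ell\in c}x_\ell$ and $\sum_{\ell\in c}y_\ell$ are at least $1/(2m)$.
\end{lemma}

\begin{proof}
Write $Y_c=\sum_{\ell\in c}y_\ell$. The payoff rules give $u(c,y)-u(f,y)=-b+\mu((1-b)/m-Y_c)$. By \eqref{eq:f1}, $u(f,y)-u(x,y)\ge\epsilon-\epsilon(a+b)-\mu a$. Adding these, and using $1+\mu+\epsilon\le2$, we get
\[
\epsilon+\xi\ \ge\ u(c,y)-u(x,y)\ \ge\ \epsilon+\mu\Bigl(\frac1m-Y_c\Bigr)-2(a+b).
\]
By Lemma~\ref{lem:literals}, $1/m-Y_c\le\mu\zeta+8\zeta\le9\zeta\le1/(2m)$. The bound for $x$ follows in the same way from \eqref{eq:f2}.
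\end{proof}

\subsubsection{Proof of Proposition \ref{prop:hard}}

\begin{proof}
Against $z$, a true literal earns $\frac34-\epsilon$, a false literal earns less, and $f$ earns $\frac34$. Every clause contains a true literal, so it earns at most $\frac34$. Thus $(z,z)$ is an $\epsilon$-Nash equilibrium.

Now let $\phi$ be unsatisfiable. Suppose the second claim fails; by symmetry we may assume $y_f\le1-\delta$. For each variable, make true the literal with the larger probability under $y$, breaking ties arbitrarily. By Lemma~\ref{lem:clauses} applied to $\{v,\neg v\}$, each true literal has probability at least $1/(4m)$ under $y$. Some clause $c$ contains only false literals. Hence
\[
\kappa\ge\sum_{\ell\in c}x_\ell\,y_{\neg\ell}\ge\frac1{2m}\cdot\frac1{4m}>\zeta,
\]
which contradicts Lemma~\ref{lem:literals}.
\end{proof}

\subsubsection{Hardness of Far, Disjoint and Second Nash}

Given surjections $\pi_1,\pi_2:S\to S_0$, define a game on $S$ by $R_{ij}=u(\pi_1(i),\pi_2(j))$ and $C_{ij}=u(\pi_2(j),\pi_1(i))$. A profile of this game has the same regrets as its image in $\G_0$.

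Let $\G(\phi,\epsilon,\mu)$ be the symmetric game obtained in this way by taking two copies $L_1,L_2$ of the literals and one copy of every other strategy. Choose $\mu=(\delta-\lambda)/8$.

If $\phi$ is satisfiable, the row player plays $z$ on $L_1$ and the column player plays $z$ on $L_2$. This is an $\epsilon$-Nash equilibrium with disjoint supports, and it is at distance $1$ from the equilibrium $(f,f)$. If $\phi$ is unsatisfiable, every strategy in every $\epsilon$-Nash equilibrium gives $f$ probability greater than $1-\delta$. Any two such strategies are at distance less than $\delta$. This proves hardness in (a), (b) and (d).

\begin{remark}
The number $n$ of strategies does not depend on $\epsilon$ or $\delta$, and the reduction is polynomial in their binary lengths. So this hardness also holds when $\epsilon$ and $\delta$ are rational functions of $n$, computable in time polynomial in $n$, with $\epsilon<\delta/(1+\delta)$. This covers inverse-polynomial parameters.
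\end{remark}

\subsubsection{Hardness of Partition Nash}

\emph{The case $0<\epsilon<1/2$.} Take $\delta=1$ and $\mu=(1-\lambda)/8$, and let $\epsilon'=\max\{0,\epsilon-\xi\}<\epsilon$. The same $\mu$ is admissible for $\epsilon'$, so we may use the game $\G(\phi,\epsilon',\mu)$. If $\phi$ is satisfiable, it has a disjoint $\epsilon'$-Nash equilibrium. Lemma~\ref{lem:repair}(ii) then gives a partition $\epsilon$-Nash equilibrium. If $\phi$ is unsatisfiable, then $\epsilon\le\epsilon'+\xi$ implies that both players use $f$ in every $\epsilon$-Nash equilibrium.

\medskip
\emph{The case $\epsilon=0$.} Add to $\phi$ a variable $v_0$ that occurs in no clause of $\phi$. Use $\G_0(\phi,0,1/16)$ with $\delta=1/2$. On $S=S_0\times\{1,2\}$ define
\[
\pi_1(i,1)=\pi_2(i,2)=i,\qquad \pi_1(i,2)=\pi_2(i,1)=v_0.
\]
Thus each player treats the opponent's half of $S$ as copies of the literal $v_0$.

Suppose $\phi$ is satisfiable. Choose a satisfying assignment with $v_0$ true, and let $Z$ be its set of true literals. The sets
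\[
X=(Z\times\{1\})\cup((S_0\setminus Z)\times\{2\}),\qquad Y=(Z\times\{2\})\cup((S_0\setminus Z)\times\{1\})
\]
partition $S$, and $\pi_1(X)=\pi_2(Y)=Z$. So the exact equilibrium $(z,z)$ is the image of an exact equilibrium with supports $X$ and $Y$.

Suppose $\phi$ is unsatisfiable. Every exact equilibrium of $\G_0$ has $x_f,y_f>1/2$. For $i\ne f$ we then have $u(f,y)-u(i,y)\ge y_f-\mu>0$, and likewise against $x$. Hence $(f,f)$ is the only equilibrium of $\G_0$. Its only preimage is the pure profile $((f,1),(f,2))$, whose supports do not cover $S$. This completes the hardness part of Theorem~\ref{thm:main}.

\subsection{Existence of Far Nash in Games of Large Width}\label{sec:wide}

\begin{proposition}\label{prop:wide}
Let $h\ge2$ be an integer, and let $\G$ have width at least $h(h^2+3)$. For every $\delta\in(0,1]$, the game has a $\frac{\delta}{1+\delta}$-Nash equilibrium $(x,y)$ with $d(x,y)\ge\delta-2/h$.
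\end{proposition}

Put $k=h^2$. We call a row strategy $x$ \emph{sparse} if $|\Supp(x)|\le k+2$, and \emph{crowded} if $|\BR_2(x)|\ge k$. The sparse strategies form a closed subset of $\Delta$, and so do the crowded ones.

\subsubsection{Essential Lemmas for Proposition \ref{prop:wide}}

The first lemma follows the equilibria of a family of games in which part of each strategy is prescribed.

\begin{lemma}\label{lem:forced}
Let $q$ be a best response of the column player to $x^\circ$, and let $\sigma,\tau:[0,\delta]\to[0,1]$ be continuous. There is a connected set $E\subseteq[0,\delta]\times\Delta\times\Delta$, projecting onto $[0,\delta]$, such that every $(t,x,y)\in E$ satisfies
\begin{equation}\label{eq:forced}
y\ge\tau(t)q,\qquad r_1(x,y)\le\sigma(t),\qquad r_2(x,y)\le\tau(t)(1-\sigma(t)).
\end{equation}
\end{lemma}

\begin{proof}
For $(t,x',y')\in[0,\delta]\times\Delta\times\Delta$, put
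\[
x=\sigma x^\circ+(1-\sigma)x',\qquad y=\tau q+(1-\tau)y',
\]
where $\sigma=\sigma(t)$ and $\tau=\tau(t)$. Let $\Pi$ be the Euclidean projection onto $\Delta$. Apply Theorem~\ref{thm:browder} to
\[
F(t,x',y')=\bigl(\Pi(x'+Ry),\ \Pi(y'+C^Tx)\bigr).
\]
At a fixed point, $x'$ is a best response to $y$ and $y'$ is a best response to $x$. Hence $r_1(x,y)=\sigma r_1(x^\circ,y)\le\sigma$. By convexity,
\[
r_2(x,y)=\tau\, r_2(x,q)\le\tau\bigl(\sigma r_2(x^\circ,q)+(1-\sigma)r_2(x',q)\bigr)\le\tau(1-\sigma).
\]
Let $E$ be the image of the connected set of fixed points under the continuous map $(t,x',y')\mapsto(t,x,y)$.
\end{proof}

Next we examine the row strategies that are compatible with a fixed $y$. Define
\begin{align*}
Q(y,\alpha,\beta)&=\{x\in\Delta: r_1(x,y)\le\alpha,\ r_2(x,y)\le\beta\},\\
P(y,\alpha,\beta)&=\{(x,v)\in\Delta\times\R: r_1(x,y)\le\alpha,\ v-x^TCy\le\beta,\ (x^TC)_j\le v\text{ for all }j\}.
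\end{align*}
The set $P$ is a polytope, and $Q$ is its projection. For $(x,v)\in P$, let $T(x,v)=\{j:(x^TC)_j=v\}$. Then $T(x,v)\subseteq\BR_2(x)$. Every $x\in Q$ has a lift to $P$ for which equality holds, namely $v=\max_j(x^TC)_j$.

\begin{lemma}\label{lem:face}
If $(x,v)$ lies in the relative interior of a face of $P$ of dimension $e$, then
\[|\Supp(x)|\le|T(x,v)|+2+e.\]
\end{lemma}

\begin{proof}
The constraints tight at $(x,v)$ have rank $n+1-e$. They consist of the equation $\sum_ix_i=1$, the $n-|\Supp(x)|$ tight nonnegativity constraints, the constraints indexed by $T(x,v)$, and at most two others.
\end{proof}

\begin{lemma}\label{lem:polytope}
Let $Q=Q(y,\alpha,\beta)$ be nonempty.
\begin{enumerate}[(i)]
\item $Q$ contains a sparse point or a crowded point.
\item If $Q$ contains a sparse point and a crowded point, then it contains a point that is both.
\end{enumerate}
\end{lemma}

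\begin{proof}
We call a point $(x,v)$ of $P$ sparse or crowded if $x$ is. By Lemma~\ref{lem:face}, a vertex that is not crowded has support of size at most $k+1$. This gives (i).

For (ii), note that passing from a relative interior point of a face to a vertex of that face can only shrink the support and enlarge $T$. So $P$ has a sparse vertex and a crowded vertex. Suppose that no point is both sparse and crowded. A sparse vertex then has $|T|\le k-1$, and so does each interior point of an edge leaving it. By Lemma~\ref{lem:face}, those interior points have support of size at most $k+2$. The other end of the edge is therefore sparse. The graph of a polytope is connected, so all vertices are sparse. This includes the crowded vertex, a contradiction.
\end{proof}

We now choose the deformation. For $\delta<1$ and $t\in[0,\delta]$, let
\begin{equation}\label{eq:path}
\sigma(t)=\frac{\max\{s,t\}-t}{1-t},\qquad \tau(t)=\frac{\delta-t}{1-t}.
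\end{equation}
These are continuous functions into $[0,1]$. They satisfy $\tau(t)\le\delta$ and $\sigma(\delta)=\tau(\delta)=0$.

\begin{lemma}\label{lem:finish}
Let $\delta<1$, and let $q$ be uniform on a set $J\subseteq S$ of size $h(k+3)$. Suppose that $(t,x,y)$ satisfies \eqref{eq:forced} for the functions \eqref{eq:path}. Suppose also that
\begin{itemize}
\item $x$ is sparse or $t=\delta$, and
\item $x$ is crowded or $t=0$.
\end{itemize}
Then there is an $s$-Nash equilibrium $(x^+,y^+)$ with $d(x^+,y^+)\ge\delta-2/h$.
\end{lemma}

\begin{proof}
If $t>0$, let $J'$ consist of $h$ elements of $\BR_2(x)$ with the smallest probabilities under $x$. Then $x(J')\le h/k=1/h$. Let $q'$ be uniform on $J'$, and set $y^+=(1-t)y+tq'$. If $t=0$, set $J'=\emptyset$ and $y^+=y$, and omit the terms involving $q'$ below. We have
\[
y^+\ge(\delta-t)q+tq'.
\]
Write $M=\max\{s,t\}$, so that $(1-t)(1-\sigma(t))=1-M$. Lemma~\ref{lem:regret}(i) gives
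\[
r_1(x,y^+)\le M,\qquad r_2(x,y^+)\le\tau(t)(1-M).
\]
Choose $i\in\BR_1(y^+)$, and let $x^+=\gamma x+(1-\gamma)e_i$ with $\gamma=s/M$. Then $r_1(x^+,y^+)\le\gamma M=s$.

If $t\le s$, then $x^+=x$ and $r_2(x^+,y^+)\le\delta(1-s)=s$. If $t>s$, then $\gamma=s/t\ge s/\delta$ and $\tau(t)(1-M)=\delta-t$. In this case Lemma~\ref{lem:regret}(i) gives
\[
r_2(x^+,y^+)\le\gamma(\delta-t)+1-\gamma=1-s-\gamma(1-\delta)\le1-\frac s\delta=s.
\]

It remains to bound the distance. Let $A=\bigl((J\setminus\Supp(x))\cup J'\bigr)\setminus\{i\}$. Then $x^+(A)\le x(J')\le1/h$. If $t<\delta$, then $x$ is sparse, so $q(A)\ge1-(k+3)/|J|=1-1/h$. If $t>0$, then $q'(A)\ge1-1/h$. Hence $y^+(A)\ge\delta(1-1/h)$, and $y^+(A)-x^+(A)\ge\delta-2/h$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:wide}}

\begin{proof}
The case $\delta=1$ follows from the cases $\delta<1$ by compactness, so assume $\delta<1$. After exchanging the players if necessary, there are $x^\circ\in\Delta$ and $J\subseteq\BR_2(x^\circ)$ with $|J|=h(k+3)$. Let $q$ be uniform on $J$. Let $E$ be the connected set given by Lemma~\ref{lem:forced} for the functions \eqref{eq:path}. Suppose, for a contradiction, that the required equilibrium does not exist.

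To each $(t,x,y)\in E$ associate the set
\[
Q_{t,y}=Q\bigl(y,\ \sigma(t),\ \tau(t)(1-\sigma(t))\bigr).
\]
It contains $x$, and $(t,\tilde x,y)$ satisfies \eqref{eq:forced} for every $\tilde x\in Q_{t,y}$. Let $E_1$ be the set of points of $E$ for which $Q_{t,y}$ contains a sparse strategy. Let $E_2$ be the set of those for which it contains a crowded strategy. We check four properties.

\emph{Both sets are closed in $E$.} Along a convergent sequence in $E_1$ or $E_2$, the witnessing strategies have a convergent subsequence. The limit is again sparse or crowded, respectively. It satisfies the limiting regret bounds by continuity.

\emph{They partition $E$.} They cover $E$ by Lemma~\ref{lem:polytope}(i). At a common point, Lemma~\ref{lem:polytope}(ii) would give a strategy in $Q_{t,y}$ that is both sparse and crowded. Lemma~\ref{lem:finish} would then give the required equilibrium.

\emph{$E_2$ is nonempty.} By Lemma~\ref{lem:finish}, a point with $t=0$ cannot be in $E_1$.

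\emph{$E_1$ is nonempty.} At a point $(\delta,x,y)\in E$, the profile $(x,y)$ is an exact equilibrium. If $x$ were not sparse, then $\BR_1(y)\supseteq\Supp(x)$ would have more than $k$ elements. Lemma~\ref{lem:finish}, with $t=\delta$ and the players exchanged, would then give the required equilibrium. So $x$ is sparse.

These four properties contradict the connectedness of $E$.
\end{proof}

\subsection{Algorithms Above the Threshold and Theorem \ref{thm:main}}

For fixed $w$, we can test in polynomial time whether the width is at least $w$. For each player and each set of $w$ pure strategies, a linear program decides whether they are all best responses to a common mixed strategy. Games of smaller width are handled by the next proposition.

\begin{proposition}\label{prop:narrow}
Fix an integer $w$ and rationals $\epsilon\in[0,1]$ and $\delta\in(0,1]$. On games of width less than $w$, all four problems of Theorem~\ref{thm:main} are in P.
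\end{proposition}

\begin{proof}
Partition Nash is treated in Appendix~\ref{app:partition}. For the other problems, let $(x,y)$ be an $\epsilon$-Nash equilibrium, and let $p_1,p_2$ be linear functionals. Maximize $p_1$ at a vertex of $P(y,\epsilon,\epsilon)$. By Lemma~\ref{lem:face}, this gives an $\epsilon$-Nash equilibrium $(\bar x,y)$ with $p_1(\bar x)\ge p_1(x)$ and $|\Supp(\bar x)|\le w+1$. Now fix $\bar x$ and do the same for the column player and $p_2$. We obtain an $\epsilon$-Nash equilibrium in which both supports have size at most $w+1$, and neither functional has decreased.

A lower bound on a distance is witnessed by a set $A$. We may therefore take each functional to be zero, or plus or minus the probability of $A$. It follows that if far, disjoint or second Nash has a solution, it has one in which every support has size at most $w+1$.

Enumerate these supports, and the subsets $A$ of their union. Each choice leaves $O(n)$ constraints of degree at most two in $O(w)$ variables. Theorem~\ref{thm:real} decides them.
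\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}(a)--(c)}

\begin{proof}
Only the algorithms remain. For (b) and (c), take $\delta=1$. Since $\epsilon>s$, we can fix an integer $h>4/(\epsilon-s)$. Let $w=h(h^2+3)$. If the width is less than $w$, apply Proposition~\ref{prop:narrow}. Otherwise answer yes.

To justify this answer, combine Proposition~\ref{prop:wide} with Lemma~\ref{lem:repair}(i). They give a profile with $d(x,y)\ge\delta$ and both regrets at most $s+4/h<\epsilon$. This settles (a) and (b), and Lemma~\ref{lem:repair}(ii) settles (c).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}(d)}

\begin{proof}
By Proposition~\ref{prop:narrow} with $w=2$, it suffices to show that every game of width at least $2$ has two $s$-Nash equilibria at distance at least $\delta$. Assume that $|\BR_2(x^\circ)|\ge2$, and let $(x^*,y^*)$ be an exact equilibrium.

Suppose that $y^*$ is pure. Then some $j\in\BR_2(x^\circ)$ has $y^*_j=0$. Apply Lemma~\ref{lem:forced} with $q=e_j$ and the constant functions $\sigma=s$ and $\tau=\delta$. It gives an $s$-Nash equilibrium $(x,y)$ with $y_j\ge\delta$, so $d(y,y^*)\ge\delta$.

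Suppose instead that $y^*$ is not pure. For $j\in\Supp(y^*)$, put $y^j=(1-\delta)y^*+\delta e_j$. By Lemma~\ref{lem:regret}(i), the regrets of $(x^*,y^j)$ are at most $\delta$ and $0$. Let the row player mix in a best response to $y^j$ with weight $s$. The regrets become at most $(1-s)\delta=s$ and $s$. Two different choices $j,j'$ give $d(y^j,y^{j'})=\delta$.
\end{proof}

\subsection{Totality of Far Nash and Theorem \ref{thm:total}}

\begin{proof}
Consider the game in which each player earns $1$ from strategy $1$ and $0$ from every other strategy. Every $\epsilon$-Nash equilibrium has $x_1,y_1\ge1-\epsilon$, and so $d(x,y)\le\epsilon$. Hence $\epsilon\ge\delta$ is necessary.

For sufficiency, let $(x^*,y^*)$ be an exact equilibrium of an arbitrary game. Suppose first that $x^*_i=0$ for some $i$. Set $x=x^*$ and $y=(1-\delta)y^*+\delta e_i$. Both regrets are at most $\delta$ by convexity, and $y_i-x_i\ge\delta$. The case in which some $y^*_i=0$ is symmetric.

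Otherwise both strategies are fully mixed. Choose $i$ with $y^*_i\ge x^*_i$, and any $j\ne i$. Set
\[
x=(1-\delta)x^*+\delta e_j,\qquad y=(1-\delta)y^*+\delta e_i.
\]
Every row strategy is a best response to $y^*$, so $r_1(x,y)\le(1-\delta)r_1(x,y^*)+\delta=\delta$. Similarly $r_2(x,y)\le\delta$. Finally, $y_i-x_i\ge\delta$.

For rational $\delta$, this construction takes polynomial time given $(x^*,y^*)$. So the search problem is in PPAD.
\end{proof}

\section{Conclusion and Open Problems}

Far Nash has two distinct thresholds. Unless $\mathrm{P}=\mathrm{NP}$, its hardness ends at error $\delta/(1+\delta)$, while a solution is guaranteed only from error $\delta$ onwards.

Three questions remain. The first is the complexity of far, disjoint and partition Nash exactly at the threshold, where the loss of $2/h$ in Proposition~\ref{prop:wide} prevents our algorithm from applying. The second concerns search: in games of large width, our algorithm certifies that a solution exists without constructing one. The third is to find the corresponding thresholds for more than two players.

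\appendix

\section{Technical Lemmas}\label{app:tech}

\subsection{Proofs of Lemmas \ref{lem:regret} and \ref{lem:repair}}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
Part (i) holds because $r_1(x,\cdot)$ is convex and at most $1$, while $r_2(x,\cdot)$ is affine and vanishes at $q$. For (ii), use $|c^T(z-z')|\le d(z,z')$ for $c\in[0,1]^n$ and $z,z'\in\Delta$. Each of the two terms in a regret then changes by at most $d(x,x')+d(y,y')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
For (i), assume $d(x,y)<\delta$. Choose a nonempty proper subset $A$ with $y(A)-x(A)=d(x,y)$; if $x=y$, any singleton works. Move mass of $y$ into $A$, and mass of $x$ out of $A$. The difference $y(A)-x(A)$ grows by the amount moved and can be raised all the way to $1$. So it reaches $\delta$ after a total mass of at most $\theta$ has moved. Now apply Lemma~\ref{lem:regret}(ii).

For (ii), let the row player mix in the unused strategies, if there are any, with a sufficiently small positive weight.
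\end{proof}

\subsection{Membership in NP}\label{app:np}

The conditions defining an $\epsilon$-Nash equilibrium are quadratic, so we do not assume that rational witnesses exist. We instead apply the following result in a routine way.

\begin{theorem}[Grigoriev and Pasechnik {\cite[Theorem 1.2]{GP}}]\label{thm:gp}
For a fixed number of quadratic equations with integer coefficients, in any number of variables, one can compute in polynomial time a finite set that meets every connected component of their real solution set. The points are given by real univariate representations.
\end{theorem}

The sign of a linear function at such a point can be computed in polynomial time \cite{BPR}.

A profile is an $\epsilon$-Nash equilibrium if and only if there are $v_1,v_2$ with
\[
v_1=x^TRy+\epsilon,\qquad v_2=x^TCy+\epsilon,\qquad (Ry)_i\le v_1,\qquad (x^TC)_j\le v_2\qquad(i,j\in S).
\]
For far Nash, guess a set $A$ and add $y(A)-x(A)\ge\delta$. For second Nash, do the same with two copies of the system, also guessing the player. For partition Nash, guess the supports and set the other coordinates to zero. Then require each support coordinate to be at least a new variable $\theta\ge0$ with $\theta\theta'=1$. In each case we obtain weak linear inequalities and at most four quadratic equations.

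The verifier guesses which linear inequalities are tight and parametrizes the affine space that they define. It applies Theorem~\ref{thm:gp} in this space, and accepts if some sample point satisfies all the linear inequalities. This is clearly sound.

For completeness, take a solution whose set of tight inequalities is maximal under inclusion. Consider its connected component in the solution set of the quadratic equations within the corresponding affine space. The points of this component at which all the remaining inequalities are strict form a nonempty relatively open set. This set is also closed, because a limit point is a solution and so, by maximality, has no further tight inequality. It is therefore the whole component, and the sample point in that component is accepted.

\section{Partition Nash in Games of Bounded Width}\label{app:partition}

We finish the proof of Proposition~\ref{prop:narrow}. Assume that the width is less than $w$. It is convenient to drop the normalization of mixed strategies. For each of the $2n$ pure deviations, define a bilinear form:
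\begin{align*}
g_{(i,1)}(x,y)&=(\one^Tx)(Ry)_i-x^TRy-\epsilon(\one^Tx)(\one^Ty),\\
g_{(j,2)}(x,y)&=(\one^Ty)(x^TC)_j-x^TCy-\epsilon(\one^Tx)(\one^Ty).
\end{align*}
A \emph{solution} is a pair of nonzero nonnegative vectors at which all these forms are at most $0$. Equivalently, its normalization is an $\epsilon$-Nash equilibrium. Its \emph{tight set} $T$ indexes the forms that vanish. Tight deviations are best responses, so $|T|<2w$.

Write $g_T=(g_\nu)_{\nu\in T}$. When $T$ is understood, put
\[
\rho_X(y)=\operatorname{rank}\{g_T(e_i,y):i\in X\},\qquad \rho^Y(x)=\operatorname{rank}\{g_T(x,e_j):j\in Y\}.
\]
We will use repeatedly that a rank cannot decrease under a sufficiently small perturbation.

\subsection{Essential Lemmas for Partition Nash}

\begin{lemma}\label{lem:extend}
Let $(x,y)$ be a solution with tight set $T$. Suppose that $\Supp(x)\subseteq X$ and $\rho_X(y)=\rho_{\Supp(x)}(y)$. Then there are vectors $x'$ arbitrarily close to $x$, with support $X$, such that $(x',y)$ is a solution with tight set $T$.
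\end{lemma}

\begin{proof}
The rank condition gives a vector $z$ supported within $X$ such that $z_i=1$ on $X\setminus\Supp(x)$ and $g_T(z,y)=0$. Take $x'=x+\theta z$ for small $\theta>0$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $(x,y)$ be a solution with tight set $T$, and let $Y\subseteq S$. There is a solution $(x_0,y)$ with tight set $T$ such that $\Supp(x_0)\subseteq\Supp(x)$, $|\Supp(x_0)|\le10w^2$, and
\[
\rho_{\Supp(x_0)}(y)=\rho_{\Supp(x)}(y),\qquad \rho^Y(x_0)\ge\rho^Y(x).
\]
\end{lemma}

\begin{proof}
We may assume $x\in\Delta$. The strategies $x'\in\Delta$ for which $(x',y)$ is a solution form a polytope. Let $\bar x$ be a vertex of its smallest face containing $x$. Then $\Supp(\bar x)\subseteq\Supp(x)$, and the tight set $\bar T$ of $(\bar x,y)$ contains $T$. Counting tight constraints gives $|\Supp(\bar x)|\le|\bar T|+1\le2w$.

Choose $I\subseteq\Supp(x)$ with $|I|<2w$ and $\rho_I(y)=\rho_{\Supp(x)}(y)$. Also choose a nonsingular square submatrix $N(x)$, of order $\rho^Y(x)$, of the matrix $(g_\nu(x,e_j))_{\nu\in T,\,j\in Y}$. Consider the following linear functionals of $x$: the coordinates in $I$, the entries of $N$, and $g_\nu(\cdot,y)$ for $\nu\in\bar T$. There are at most $4w^2+4w$ of them. By Carath\'eodory's theorem for cones, some $z\ge0$ agrees with $x$ on all of them and has $\Supp(z)\subseteq\Supp(x)$ and $|\Supp(z)|\le4w^2+4w$.

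Set $x_0=\bar x+\theta z$ for small $\theta>0$. Its support contains $I$ and has size at most $4w^2+6w\le10w^2$. For $\nu\in\bar T$ we have $g_\nu(x_0,y)=\theta g_\nu(x,y)$, and the other forms remain negative. So $(x_0,y)$ is a solution with tight set $T$. Finally, $\det(N(\bar x)+\theta N(x))$ is a nonzero polynomial in $\theta$. Hence $N(x_0)$ is nonsingular for small $\theta>0$.
\end{proof}

\begin{definition}
Let $(x_0,y_0)$ be a solution with supports $X_0,Y_0$ and tight set $T$. Put $\rho=\rho_{X_0}(y_0)$ and
\[
W(Y)=\{y\in\R^n:\Supp(y)\subseteq Y,\ g_T(x_0,y)=0\}.
\]
The solution \emph{certifies} a partition $(X,Y)$ of $S$ if $X_0\subseteq X$, $Y_0\subseteq Y$, and
\begin{enumerate}[(C1)]
\item $\rho^{Y_0\cup\{j\}}(x_0)=\rho^{Y_0}(x_0)$ for every $j\in Y$;
\item $\rho_{X_0\cup\{i\}}(y)\le\rho$ for every $i\in X$ and $y\in W(Y)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:certify}
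A partition $(X,Y)$ is the pair of supports of a solution if and only if it is certified by a solution whose supports have size at most $10w^2$.
\end{lemma}

\begin{proof}
Suppose that $(x_0,y_0)$ certifies $(X,Y)$. By (C1), $\rho^Y(x_0)=\rho^{Y_0}(x_0)$. Lemma~\ref{lem:extend}, with the players exchanged, gives a solution $(x_0,y)$ with tight set $T$ and $\Supp(y)=Y$. We take $y$ so close to $y_0$ that $\rho_{X_0}(y)\ge\rho$. Since $y\in W(Y)$, condition (C2) gives $\rho_X(y)=\rho_{X_0}(y)$. A second use of Lemma~\ref{lem:extend} gives a solution with supports $X$ and $Y$.

Conversely, let $T$ be the tight set of some solution with supports $X$ and $Y$. Let $\mathcal Z$ be the set of all solutions with these supports and this tight set. Choose $(x,y)\in\mathcal Z$ to maximize $\rho_X(y)$ and, subject to that, $\rho^Y(x)$. Apply Lemma~\ref{lem:thin} to $(x,y)$ and $Y$ to obtain $x_0$, with support $X_0$. Then apply it, with the players exchanged, to $(x_0,y)$ and $X_0$ to obtain $y_0$, with support $Y_0$. We have $\rho^{Y_0}(x_0)=\rho^Y(x_0)$, which gives (C1). We also have
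\[
\rho=\rho_{X_0}(y_0)\ge\rho_{X_0}(y)=\rho_X(y).
\]

To prove (C2), let $x_\theta=x_0+\theta x$. For $\theta>0$ we have $(x_\theta,y)\in\mathcal Z$. So the choice of $(x,y)$ gives
\[
\rho^Y(x_\theta)\le\rho^Y(x)\le\rho^Y(x_0).
\]
It follows that $\rho^Y(x_\theta)$ is constant for small $\theta\ge0$. The orthogonal projection $\Pi_\theta$ onto the kernel of $g_T(x_\theta,\cdot)$ in $\R^Y$ therefore depends continuously on $\theta$. At $\theta=0$ this kernel is $W(Y)$.

Let $y'\in W(Y)$ be close enough to $y$ that it is positive on $Y$ and $g_\nu(x_0,y')<0$ for all $\nu\notin T$. Then $(x_\theta,\Pi_\theta y')\in\mathcal Z$ for small $\theta>0$, and so $\rho_X(\Pi_\theta y')\le\rho_X(y)\le\rho$. Letting $\theta\to0$ gives $\rho_X(y')\le\rho$. Thus all minors of order $\rho+1$ of the matrix $(g_T(e_i,y'))_{i\in X}$ vanish on a nonempty open subset of the linear space $W(Y)$. They are polynomials, so they vanish on all of $W(Y)$. This proves (C2).
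\end{proof}

\begin{lemma}\label{lem:horn}
Fix a solution $(x_0,y_0)$, and let the Boolean variable $p_j$ stand for $j\in Y$. The partitions certified by $(x_0,y_0)$ are exactly the satisfying assignments of the following Horn clauses:
\begin{enumerate}
\item $p_j$ for $j\in Y_0$, and $\neg p_i$ for $i\in X_0$;
\item $\neg p_j$ whenever $\rho^{Y_0\cup\{j\}}(x_0)>\rho^{Y_0}(x_0)$;
\item $\bigl(\bigwedge_{j\in I}p_j\bigr)\to p_i$ whenever $|I|<2w$ and $\rho_{X_0\cup\{i\}}(y)>\rho$ for some $y\in W(Y_0\cup I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A certified partition satisfies all the clauses. Conversely, the first two groups give the required inclusions and (C1). By (C1), for each $j\in Y\setminus Y_0$ there is a vector in $W(Y_0\cup\{j\})$ whose $j$th coordinate is $1$. These vectors, together with a basis of $W(Y_0)$, form a basis of $W(Y)$.

Suppose that (C2) fails for some $i\in X$. Then a minor of order $\rho+1\le|T|<2w$ is a nonzero polynomial in the coordinates of this basis. Any one of its monomials involves fewer than $2w$ coordinates, and the polynomial stays nonzero when all other coordinates are set to zero. So (C2) already fails for $i$ on $W(Y_0\cup I)$, for some $I\subseteq Y$ with $|I|<2w$. This violates a clause of the third group.
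\end{proof}

\subsection{Proof of Proposition \ref{prop:narrow} for Partition Nash}

\begin{proof}
Enumerate the supports $X_0,Y_0$ of size at most $10w^2$ and the sets $T$ of size less than $2w$. There are polynomially many choices. For each choice, regard the nonzero coordinates of $(x_0,y_0)$ as at most $20w^2$ real variables.

Being a solution with these supports and this tight set is a sign condition on $O(n)$ polynomials of degree at most two. There are $n^{O(w)}$ candidate clauses in Lemma~\ref{lem:horn}. Ranks are expressed by minors of order less than $2w$. So the presence of each clause is a first-order condition on $(x_0,y_0)$, whose number of variables and degree are bounded in terms of $w$.

By Theorem~\ref{thm:real}, we can eliminate the quantifiers from all these conditions and list the attainable sign vectors of all the polynomials involved, in polynomial time. Each sign vector determines whether $(x_0,y_0)$ is a solution of the chosen form and, if it is, determines its Horn formula. Test each such formula for satisfiability, which takes polynomial time \cite{DG}. By Lemmas~\ref{lem:certify} and~\ref{lem:horn}, an $\epsilon$-partition Nash equilibrium exists if and only if one of the formulas is satisfiable.
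\end{proof}

\end{document}
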